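# Exact Near-Linear Encodings of Finite Argument Systems in $Log_A\mathbf G$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehab and Ismail proposed the graded logic $Log_A\mathbf G$ as a common framework for non-monotonic reasoning by translating Lin and Shoham's argument systems into it. Their translation has exponential size and does not recover belief spaces exactly. We remove both limitations. We work with free valuations, under which distinct atoms and grading terms are independent. A finite argument system and a completeness requirement, of total size $N$, are translated in polynomial time into a theory of size $O(N\log N)$ with three grades and no nested grading. If there is a complete belief space, the successive levels of this theory list exactly the complete belief spaces, each once per period. For finite propositional default logic, autoepistemic logic, circumscription and stable models, we obtain a similar listing of the consistent outcomes, when there are any, in the original vocabulary and after polynomially many initial levels. Finally, we show that the non-empty families represented by ground theories of polynomial size, assumed consistent and grading only satisfiable terms, are exactly those decidable in PSPACE/poly.

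## 1 Introduction

A non-monotonic theory usually allows several sets of beliefs, such as the extensions of a default theory or the expansions of an autoepistemic one. Lin and Shoham [10] gave a uniform account of such sets as the belief spaces of argument systems that satisfy a completeness requirement. The logic $Log_A\mathbf G$ of Ismail and Ehab [6, 7] instead associates with a theory a sequence of belief sets, called levels. Each level is obtained from the previous one by extracting graded propositions and resolving conflicts. For $Log_A\mathbf G$ to subsume argument systems, the levels of a single theory should be the intended belief spaces and nothing else, and that theory should be small.

The closest earlier result is due to Ehab and Ismail [5]. They read rules as material implications and reserve one nesting depth for each non-empty set of non-monotonic rules, so $k$ such rules require depth $2^k-1$. Their Theorem 4.1 states that each belief space is contained in a corresponding level. Their Theorem 4.2 bounds that level by the classical consequences of a set of rules. The two bounds do not meet, and the translation does not exclude incomplete belief spaces. The first bound also needs an additional hypothesis, as Example 3.2 shows. We know of no later translation that is exact or of subexponential size.

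We prove the following, using the fusion operators of [5] and the free valuations of Section 2.

1. The belief spaces of a finite argument system, if it has any, are exactly the levels of a theory of linear size. A version for countable systems captures the finitely generated belief spaces (Theorem 4.1).
2. With an extra logarithmic factor in size, a completeness requirement can be imposed on a finite system. If it can be met, level $n$ is the $n$-th complete belief space in cyclic lexicographic order (Theorem 4.2).
3. Every non-empty family of consistent propositional theories with an $\exists\forall$ description can be listed in its own vocabulary, one member per level, after polynomially many initial levels (Theorem 5.1). This covers the standard finite propositional formalisms.
4. For ground theories that are consistent and grade only satisfiable terms, we determine the complexity of graded consequence and the families representable in polynomial size (Theorem 5.2).

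Several ingredients come from elsewhere. Non-converging levels were used by Ismail and Ehab to model liar-like sentences [6, 7]. The selection rule in Proposition 4.1 is essentially the non-defeated consequence of Benferhat, Dubois and Prade [2]. Our selector adapts a hardness construction for minimal unsatisfiable subsets, found in Liberatore [9, Theorem 5]. Certifying derivations by ranks follows [1, 8], enumeration by oracle queries about prefixes is standard [4], and comparing formalisms through non-uniform complexity classes follows [3].

Sections 2 and 3 review $Log_A\mathbf G$ and argument systems. Section 4 presents the translations of argument systems. Section 5 treats other formalisms and the limits of the approach, and Section 6 concludes.

## 2 $Log_A\mathbf G$

### 2.1 Syntax

We need only *ground terms*. They are built from propositional constants (*atoms*) and $true$ by Boolean connectives and by forming *grading terms* $\mathbf G(\beta,d)$, where the grade $d$ is a positive integer. A term without $\mathbf G$ is *plain*. A term $\beta$ is a *content* of a theory $\mathbb T$ if some $\mathbf G(\beta,d)$ is a subterm of $\mathbb T$. A theory is *flat* if its contents are plain. Size counts symbol occurrences, with an atom counting as one symbol.

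Classical consequence $\models$ treats atoms and outermost grading terms as propositional letters. Two grading terms are the same letter when they have equal grades and equivalent contents, a definition by recursion on nesting depth. Equivalent contents are identified.

A ground theory is *regular* if it is consistent, each of its contents is satisfiable, and it is either finite or else countable and flat with finitely many grades. Finite theories are taken over finitely many atoms.

### 2.2 From Syntax to Semantics

A valuation interprets terms in a Boolean algebra $\mathcal P$ of propositions. It interprets $\mathbf G$ by a function $\mathfrak g$ that takes a proposition and a grade to a proposition. Some restriction on valuations is needed. If $a$ may denote $\bot$, then even $\{\mathbf G(a,1)\}$ cannot yield $a$. The examples of [5] assume that there are no such accidental relations, and we make this assumption explicit.

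**Definition 2.1.** The *letters of* $\mathbb T$ are the atoms of the language and the grading subterms of $\mathbb T$. A valuation is *free for* $\mathbb T$ if the following hold.

- **(F1)** The denotations of the distinct letters freely generate a subalgebra $\mathfrak B$ of $\mathcal P$.
- **(F2)** If $\mathfrak g(p,d)\ge b$ for some non-zero $b\in\mathfrak B$, then $p$ is the denotation of $\beta$ for some subterm $\mathbf G(\beta,d)$ of $\mathbb T$.
- **(F3)** Grades are the positive integers, numerals denote themselves, and $d<d'$ is $\top$ or $\bot$ according to the usual order.

Regular theories have free valuations. With finitely many letters, take the free Boolean algebra on them. Define $\mathfrak g$ as dictated by the grading subterms, and let it be $\bot$ elsewhere. The algebra is finite, so it meets the completeness and boundedness conditions of [5].

With infinitely many letters, add a free generator $e$. Choose a map $\iota:\mathcal P\to\{p:p\le e\}$ that is the identity below $e$ and injective elsewhere. Put $\mathfrak g(p,d)=\iota(p)$ on the pairs not dictated by grading subterms. Then no proposition grades more than two propositions, and no grading chain has more than two distinct members, so the boundedness conditions hold. This algebra is not complete, and no countably infinite one is. Completeness serves to interpret quantifiers, which we do not use. We waive it for infinite theories, which occur only in the infinite case of Theorem 4.1.

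Henceforth the valuation is an arbitrary free one. By (F1), we may identify terms over the letters with their denotations.

### 2.3 Graded Consequence

We recall the definitions of [5] for the fusion operators $sum$ and $max$. Let $F(Q)$ be the filter generated by $Q\subseteq\mathcal P$. A proposition $p$ is *graded in* $Q$ if some $\mathfrak g(p,d)$ is in $Q$. The set $E^1(Q)$ consists of $Q$ and the propositions graded in $Q$.

A *chain* of $p$ in $Q$ is a sequence $q_0,\dots,q_k$ in $Q$ with $q_k=\mathfrak g(p,d_k)$ and $q_i=\mathfrak g(q_{i+1},d_i)$ for $i<k$. The *fused grade* of $p$ in $Q$ is the largest sum $d_0+\dots+d_k$ over its chains.

**Definition 2.2.** A *kernel* of $Q$ is a minimal inconsistent subset of $Q$. A member $p$ of a kernel $X$ *survives* $X$ if

1. $p$ is not graded in $Q$; or
2. some member of $X\setminus F(\mathbb T)$ is not graded in $Q$; or
3. some member of $X\setminus F(\mathbb T)$ is graded in $Q$ and has a smaller fused grade than $p$.

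Let $\kappa(Q)$ be the set of members of $Q$ that survive every kernel containing them. The set $\varsigma(Q)$ of *supported* propositions is the least set $Z\supseteq F(\mathbb T)$ that contains every $p\in Q$ having a chain in $Q$ with $q_0\in F(Z)$. Put
$$\mathcal F^0=F(\mathbb T),\qquad \mathcal F^{n+1}=F\big(\varsigma(\kappa(E^1(\mathcal F^n)))\big).$$
A term $\theta$ *holds at level* $n$, written $\mathbb T\mid\!\simeq_n\theta$, if $\theta\in\mathcal F^n$.

This is graded consequence for the canon $\langle sum,max,n\rangle$. Two details follow the computation in [5, Example 2.1]: kernels are inconsistent as they stand, and a rejected proposition outside $F(\mathbb T)$ is not supported. The ordering ultrafilter of [5] is trivial by (F3).

Kernels are taken inside a set that contains a whole filter, so they may involve arbitrary consequences of $\mathbb T$. The next lemma accounts for all of them.

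**Lemma 2.1.** *Let $\mathbb T$ be regular and $n\ge0$.*

1. *$\mathcal F^n=F(\mathbb T\cup A_n)$ for a set $A_n$ of contents consistent with $\mathbb T$.*
2. *The grading propositions in $Q=E^1(\mathcal F^n)$ are grading subterms of $\mathbb T$. The members of $Q$ graded in $Q$ form a set $H$ of contents.*
3. *A content $\beta\in H$ is outside $\kappa(Q)$ iff there is a finite $Y\subseteq H$, all of whose members have fused grade at least that of $\beta$, such that $Y\cup\{\neg\beta\}$ is consistent and $\mathbb T\cup Y\cup\{\beta\}$ is inconsistent.*

*Here $A_0=\varnothing$, and $A_{n+1}$ is the set of members of $H\cap\kappa(Q)$ supported in $\kappa(Q)$.*

*Proof.* Part 1 holds for $n=0$. Assume it for $n$. Every member of $\mathcal F^n$ lies above a non-zero element of $\mathfrak B$. By (F2), the other members of $Q$ are contents, which are non-zero too. So (F2) applies throughout $Q$ and gives part 2. Along a chain, the least nesting depth of a term representing the letter strictly decreases. Hence each content has finitely many chains, and its fused grade is defined.

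Suppose that $\beta$ does not survive a kernel $X$. Kernels are finite, and $Y=X\setminus(F(\mathbb T)\cup\{\beta\})$ consists of members of $H$ of fused grade at least that of $\beta$. The set $\mathbb T\cup Y\cup\{\beta\}$ is inconsistent. Since $X\setminus\{\beta\}$ is consistent and entails $\neg\beta$, the set $Y\cup\{\neg\beta\}$ is consistent.

Conversely, let $Y$ be as in part 3. Choose a finite conjunction $t$ of members of $\mathbb T$ that is inconsistent with $Y\cup\{\beta\}$, and put $z=t\vee\neg\beta\in F(\mathbb T)$. Then $Y\cup\{z\}$ is consistent and $Y\cup\{z,\beta\}$ is not. A kernel inside the latter set contains $\beta$, and none of the three survival conditions applies. This proves part 3.

By Definition 2.2, $\mathcal F^{n+1}=F(\mathbb T\cup A_{n+1})$. If this filter were improper, take a minimal $Y'\subseteq A_{n+1}$ inconsistent with $\mathbb T$, and a member $\beta\in Y'$ of least fused grade. Part 3 with $Y=Y'\setminus\{\beta\}$ gives $\beta\notin\kappa(Q)$, a contradiction. ∎

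## 3 Argument Systems

We follow [10], as presented in [5]. The language has an operator $\neg$ with no built-in logic.

**Definition 3.1.** An *argument system* $R$ is a non-empty set of *base facts* $\phi$, *monotonic rules* $\phi_1,\dots,\phi_k\to\psi$ and *non-monotonic rules* $\phi_1,\dots,\phi_k\Rightarrow\psi$, where $k\ge1$. A base fact is a one-node *argument*. Arguments for the premises of a rule combine into an argument for its head, with the new arcs labelled by the rule, provided that the head is not already one of their nodes.

An *argument structure* $T$ is a set of arguments that contains the base facts, is closed under subtrees and under combination by monotonic rules, and does not contain arguments for both some $\phi$ and $\neg\phi$. The set $Wff(T)$ of roots of its arguments is a *belief space*. For a set $D$ of formulas, a belief space is *$D$-complete* if it contains $\phi$ or $\neg\phi$ for each $\phi\in D$.

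Let $\Phi(R)$ be the set of formulas occurring in $R$ as facts, premises or heads, and let $\|R\|$ count these occurrences. For a set $S$ of non-monotonic rules, let $Cl(S)$ be the closure of the base facts under $S$ and the monotonic rules. A set is *conflict-free* if it contains no pair $\phi,\neg\phi$.

**Observation 3.1.** *The belief spaces of $R$ are exactly the conflict-free sets of the form $Cl(S)$. If $|\Phi(R)|=m$ is finite, then $W\subseteq\Phi(R)$ has the form $Cl(S)$ iff*

1. *$W$ contains the base facts and is closed under the monotonic rules; and*
2. *formulas can be given natural-number ranks so that each member of $W$ is a base fact or the head of a rule whose premises are in $W$ and have smaller ranks.*

*Ranks below $m$ suffice.*

*Proof.* Given $T$, let $S$ be the set of non-monotonic rules labelling its arcs. Induction on arguments gives $Wff(T)\subseteq Cl(S)$. The set $Wff(T)$ contains the base facts and the heads of $S$. It is also closed under each monotonic rule: given arguments in $T$ for the premises, either the head is the root of one of their subtrees, or they combine into an argument in $T$. Thus $Wff(T)=Cl(S)$.

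Conversely, let $Cl(S)$ be conflict-free, and let $T$ consist of all arguments whose non-monotonic labels lie in $S$. The same induction and case distinction give $Wff(T)=Cl(S)$, and $T$ is an argument structure.

In the finite case, ranking $Cl(S)$ in order of derivation gives conditions 1 and 2. Given these conditions, let $S$ consist of the non-monotonic rules with heads in $W$. Condition 1 gives $Cl(S)\subseteq W$, and induction on rank gives $W\subseteq Cl(S)$. ∎

In particular, if there is any belief space, then $Cl(\varnothing)$ is one. A belief space is *finitely generated* if it equals $Cl(S)$ for a finite $S$.

**Example 3.1.** The penguin system of [10] has the facts $true$ and $p$ and the rules
$$p\to b,\qquad p\to ab_b,\qquad b,\neg ab_b\to f,\qquad p,\neg ab_p\to\neg f,$$
$$true\Rightarrow\neg ab_p,\qquad true\Rightarrow\neg ab_b.$$
Its belief spaces are $U=\{true,p,b,ab_b\}$ and $U'=U\cup\{\neg ab_p,\neg f\}$. Only $U'$ is $\{ab_p,ab_b\}$-complete.

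**Example 3.2.** Take the fact $true$ and the rules $b\to\neg a$, $\neg b\to\neg a$ and $true\Rightarrow a$. The belief spaces are $\{true\}$ and $\{true,a\}$. The translation of [5] is
$$\{true,\ b\supset\neg a,\ \neg b\supset\neg a,\ \mathbf G(true\supset a,1)\}.$$
This theory is regular and entails $\neg a$. By Lemma 2.1, $\neg a$ holds at every level and $a$ holds at none. So Theorem 4.1 of [5] needs a classical consistency hypothesis that argument structures do not guarantee.

Levels are classically closed, while belief spaces need not be. We therefore represent each formula $\phi$ by its own atom $\ulcorner\phi\urcorner$. Section 5 dispenses with this for systems that contain classical logic.

## 4 Argument Systems in $Log_A\mathbf G$

The idea is to let each level compute the next one, so that the alternatives need not be written into the theory in advance. We use theories of the following form.

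**Definition 4.1.** A *program* is a countable theory consisting of a set $\mathbb B$ of plain terms, called the *background*, and of *clauses* $\alpha\supset\mathbf G(\beta,d)$, where the *trigger* $\alpha$ and the content $\beta$ are plain and $d\in\{1,2,3\}$. We omit the trigger $true$. We require the following.

- **(P1)** Contents are satisfiable, and no two clauses have the same content and grade.
- **(P2)** Every content has a clause with trigger $true$.
- **(P3)** Every assignment to the atoms occurring in contents extends to a model of $\mathbb B$.

The *weight* of a content at level $n$ is the largest grade among its clauses whose triggers hold at level $n$.

**Proposition 4.1.** *A program is regular, and a plain term $\theta$ holds at level $n$ iff $\mathbb B\cup A_n\models\theta$. A content $\beta$ is outside $A_{n+1}$ iff $\neg\beta$ follows from some consistent finite set of contents whose weights at level $n$ are at least that of $\beta$.*

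*Proof.* By (P1), every model of $\mathbb B$ extends to a model of the program by giving each grading letter the value of its trigger. With (P3), this proves regularity. With Lemma 2.1, it proves the claim about $\theta$, and shows that a grading subterm lies in $\mathcal F^n$ iff its trigger holds at level $n$.

By (P2), the set $H$ of Lemma 2.1 consists of all contents. No plain term is equivalent to a grading letter. Hence chains have one member, and fused grades are weights. By (P3), a set of contents is consistent with the program iff it is consistent. The criterion of Lemma 2.1(3) thus says that $Y$ is consistent and entails $\neg\beta$.

Finally, every surviving content is supported. Its unconditional grading term lies in $F(\mathbb T)$ and, being ungraded, survives. ∎

Each of our programs contains the clause $\mathbf G(s,1)$ for a *start atom* $s$ that occurs in no other content. The first device stores one bit.

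**Definition 4.2.** A *latch* $x$ with trigger $\alpha$ consists of the clauses
$$\mathbf G(x,1),\qquad\mathbf G(\neg x,2),\qquad\alpha\supset\mathbf G(x,3),$$
where the atom $x$ occurs in no other content.

**Lemma 4.1.** *The atom $s$ holds at level $n$ iff $n\ge1$. For a latch $x$, the set $A_{n+1}$ contains exactly one of $x$ and $\neg x$. It contains $x$ iff the trigger holds at level $n$.*

*Proof.* If an atom occurs only in contents that are literals, then a consistent set of contents refutes a literal on that atom iff it contains the opposite literal. Thus $s\in A_n$ for $n\ge1$, while $\mathbb B\not\models s$ by (P3). The weights of $x$ and $\neg x$ are $3$ and $2$ if the trigger holds, and $1$ and $2$ otherwise. Apply Proposition 4.1. ∎

For $n\ge1$, write $x(n)\in\{0,1\}$ for the value of the latch at level $n$. For a translation $\mathbb T$ of $R$, put
$$W_n=\{\phi\in\Phi(R):\mathbb T\mid\!\simeq_n\ulcorner\phi\urcorner\}.$$
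Latches alone give an exact translation.

**Theorem 4.1.** *Let $R$ be a countable argument system with at least one belief space. There is a program, of size $O(\|R\|)$ when $R$ is finite, for which under every free valuation the sets $W_n$ with $n\ge1$ are exactly the finitely generated belief spaces. If $R$ has finitely many non-monotonic rules, these are all its belief spaces.*

*Proof.* List the non-monotonic rules as $r_1,r_2,\dots$. We use a second copy $\ulcorner\phi\urcorner'$ of each atom $\ulcorner\phi\urcorner$. The background consists of:

- every base fact and monotonic rule, written as a Horn clause in each of the two copies;
- the Horn clause for $r_j$ in the primed copy, with the extra premise $x_j$;
- the Horn clause for $r_j$ in the unprimed copy, with the extra premise $q\wedge\neg y_j$;
- $\ulcorner\phi\urcorner'\wedge\ulcorner\neg\phi\urcorner'\supset bad$, whenever $\phi,\neg\phi\in\Phi(R)$;
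- $c_1$ and the equivalences $c_{j+1}\equiv(c_j\wedge x_j)$.

The latch $x_j$ has trigger $s\wedge\neg(x_j\equiv c_j)$, the latch $y_j$ has trigger $\neg x_j\vee bad$, and the latch $q$ has trigger $s$. To verify (P3), evaluate the $c_j$ and make $bad$ and all quoted atoms true. The size bound is immediate.

Since $s$ does not hold at level $0$, we have $q(1)=0$ and $x_j(1)=0$ for all $j$. From then on, the $x_j$ form a binary counter with carries $c_j$. Hence $S_n=\{r_j:x_j(n)=1\}$ runs through exactly the finite sets of non-monotonic rules.

At each level $n\ge1$ all latches and carries have values, and the rest of the background reduces to definite Horn clauses. So $bad$ holds iff $Cl(S_n)$ has a conflict, and
$$W_n=Cl(\{r_j:q(n)=1,\ y_j(n)=0\}).$$
It follows that $W_1=Cl(\varnothing)$. For $n\ge1$, the set $W_{n+1}$ is $Cl(S_n)$ if that set is conflict-free, and $Cl(\varnothing)$ otherwise. Observation 3.1 completes the proof. ∎

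Some restriction to a subfamily is unavoidable for infinite systems. The fact $true$ and the rules $true\Rightarrow a_j$, for $j\ge1$, have uncountably many belief spaces.

The program just constructed may repeat a belief space exponentially often, and it ignores completeness. Our second device uses the search for kernels to find the next complete belief space in a single step. For a Boolean circuit $C$, let $\mathit{Def}_C$ be the conjunction of equivalences defining a fresh atom for each gate, and let $o$ be the atom of the output gate.

**Definition 4.3.** Take a circuit $C(z,u,v)$ on three tuples of atoms, plain terms $\alpha_i^+,\alpha_i^-$ for each $z_i$, and further atoms $t_1,\dots,t_l$, called *targets*. Each $t_j$ has a *guard* $\gamma_j$, which is a literal over $u$. Put
$$K=\mathit{Def}_C\wedge\bigwedge_j\neg(o\wedge\gamma_j\wedge t_j).$$
The *selector* for these data consists of the following clauses:

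| For | Clauses |
|---|---|
| each $z_i$ | $\mathbf G(z_i,2),\quad \mathbf G(\neg z_i,1),\quad \alpha_i^+\supset\mathbf G(z_i,3),\quad \alpha_i^-\supset\mathbf G(\neg z_i,3)$ |
| each $u_i$ | $\mathbf G(u_i,3),\quad \mathbf G(\neg u_i,3)$ |
| each $t_j$ | $\mathbf G(t_j,2),\quad s\supset\mathbf G(t_j,3)$ |
| $K$ | $\mathbf G(K,3)$ |

The atoms $z,u,v$, the gate atoms and the targets occur neither in the background nor in other contents of the program.

The selector *reads* a word $\xi$ at level $n\ge1$ if, for each $i$, the term $\alpha_i^+$ holds there iff $\xi_i=1$, and $\alpha_i^-$ holds there iff $\xi_i=0$. It reads $1\cdots1$ at level $0$ if no $\alpha_i^-$ holds there.

The term $K$ is satisfied by evaluating the gates and making all targets false. It is the only content that depends on $o$. So a selector respects (P1) and (P2).

**Lemma 4.2.** *Suppose that a selector reads $\xi$ at level $n$. Then $t_j$ fails to hold at level $n+1$ iff some value $a$ of $u$ satisfies $\gamma_j$ and has $C(\xi,a,b)=1$ for every value $b$ of $v$.*

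*Proof.* Targets have weight $2$ at level $0$ and weight $3$ afterwards. In either case, the contents of the selector with at least this weight are the literals describing $z=\xi$, all literals over $u$, the targets, and $K$.

Suppose that $a$ exists. Let $Y$ consist of $K$ and the literals describing $z=\xi$ and $u=a$. Making the targets false shows that $Y$ is consistent. It entails $o\wedge\gamma_j$, and therefore $\neg t_j$. By Proposition 4.1, $t_j\notin A_{n+1}$.

Conversely, suppose that $t_j\notin A_{n+1}$, and let $Y$ be a set given by Proposition 4.1. In any model of $Y$, making $t_j$ true must falsify a member of $Y$. This can only happen through the conjunct $\neg(o\wedge\gamma_j\wedge t_j)$ of $K$. Hence $K\in Y$ and $Y\models o\wedge\gamma_j$.

Fix a model $M$ of $Y$, and let $a$ be its value on $u$. Then $a$ satisfies $\gamma_j$. Since $M$ satisfies $o$ and $K$, it falsifies $\gamma_i\wedge t_i$ for every $i$. Given any $b$, change $M$ by setting $z=\xi$ and $v=b$ and recomputing the gates. Guards and targets are unchanged, so $K$ remains true. The other members of $Y$ remain true as well. The new assignment therefore satisfies $o$, which means that $C(\xi,a,b)=1$.

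It remains to note that $t_j$ holds at level $n+1$ only if $t_j\in A_{n+1}$. Otherwise, making $t_j$ false in a model of $\mathbb B\cup A_{n+1}$ gives another model. ∎

We can now prove the main theorem. Fix an enumeration $\phi_1,\dots,\phi_m$ of $\Phi(R)$. Identify its subsets with words in $\{0,1\}^m$, ordered lexicographically.

**Theorem 4.2.** *Let $R$ be a finite argument system, let $D$ be a finite set of formulas, and put $N=\|R\|+|D|$. Let $U_0<\dots<U_{k-1}$ be the $D$-complete belief spaces. In polynomial time one can construct a program $\mathbb T_{R,D}$ of size $O(N\log N)$ and a plain term $none$ such that, under every free valuation:*

1. *$none$ holds at level $1$ iff $k=0$;*
2. *if $k\ge1$, then for all $n\ge1$ and all $\phi\in\Phi(R)$,*
$$\mathbb T_{R,D}\mid\!\simeq_n\ulcorner\phi\urcorner\quad\Longleftrightarrow\quad\phi\in U_{(n-1)\bmod k}.$$

*Proof.* Let $\rho$ be a tuple of $m$ ranks written in binary. Observation 3.1 gives a circuit $\mathit{Ver}(w,\rho)$ such that $w$ is a $D$-complete belief space iff $\mathit{Ver}(w,\rho)=1$ for some $\rho$. The rank condition needs one comparator with $O(\log N)$ gates for each premise occurrence. The conditions on facts, closure, conflicts and completeness need $O(N)$ gates.

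For a word $z$, let $<_z$ be the order that lists first the words greater than $z$ and then the remaining words, each group lexicographically. This order is computed by a circuit of size $O(m)$. Put $u=(w,\rho)$, $v=(w',\rho')$ and
$$C(z,u,v)=\mathit{Ver}(w,\rho)\wedge\neg\big(\mathit{Ver}(w',\rho')\wedge w'<_zw\big).$$

The program has an empty background and consists of $\mathbf G(s,1)$ and a selector for $C$. For each $i\le m$ there are two targets: $\ulcorner\phi_i\urcorner$ with guard $\neg w_i$, and a fresh atom $\bar t_i$ with guard $w_i$. We set
$$\alpha_i^+=\ulcorner\phi_i\urcorner,\qquad \alpha_i^-=\bar t_i,\qquad none=\ulcorner\phi_1\urcorner\wedge\bar t_1.$$
The size and time bounds follow.

At level $0$ no atom holds, so the selector reads $1\cdots1$. If $k=0$, then $C$ is identically false. By Lemma 4.2 all targets then hold at level $1$, and so does $none$.

Let $k\ge1$, and suppose that the selector reads $\xi$ at level $n$. Let $\eta$ be the $<_\xi$-least $D$-complete belief space. The values of $u$ that make $C(\xi,u,v)$ true for all $v$ are exactly the pairs $(\eta,\rho)$ accepted by $\mathit{Ver}$, and there is such a pair. By Lemma 4.2, at level $n+1$ the atom $\ulcorner\phi_i\urcorner$ holds iff $\eta_i=1$, and $\bar t_i$ holds iff $\eta_i=0$. Thus $W_{n+1}=\eta$, the term $none$ does not hold at level $n+1$, and the selector reads $\eta$ there.

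For $\xi=1\cdots1$ we have $\eta=U_0$. For $\xi=U_j$ we have $\eta=U_{(j+1)\bmod k}$. Induction on $n$ completes the proof. ∎

**Corollary 4.1.** *In Theorem 4.2, let $k\ge1$. A formula $\phi\in\Phi(R)$ belongs to some (respectively, every) $D$-complete belief space iff $\ulcorner\phi\urcorner$ holds at some (respectively, every) positive level. The least period of $W_1,W_2,\dots$ is $k$.*

**Example 4.1.** For the system of Example 3.1 and $D=\varnothing$, the levels are $U,U',U,U',\dots$. For $D=\{ab_p,ab_b\}$, every positive level is $U'$. The translation then concludes at every positive level that the penguin does not fly.

## 5 Other Formalisms in $Log_A\mathbf G$

Formalisms such as default logic contain classical reasoning, which corresponds to infinitely many monotonic rules. We now capture them by finite programs, without quoting formulas.

**Definition 5.1.** A *presentation* consists of plain terms $\psi_1,\dots,\psi_m$ over a finite set $V$ of atoms, together with a circuit $C$. For $e\in\{0,1\}^m$, put $\Psi_e=\{\psi_i:e_i=1\}$. The *codes* of the presentation are the words $e$ satisfying $\exists u\forall v\,C(e,u,v)$. We require $\Psi_e$ to be consistent for every code $e$.

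A level *displays* $\Psi_e$ if the plain terms over $V$ that hold there are exactly the classical consequences of $\Psi_e$.

Finding the next code by prefix search takes many adaptive $\Sigma_2^p$ queries, while a selector answers only one parallel batch of them. We first show how to run a sequence of batches. We then show that one batch is enough to produce several codes.

**Definition 5.2.** A *round machine* has a bit string as its state. It is given by an initial state $\sigma_0$, circuits for questions $Q_j(\sigma)=\exists u^j\forall v^j\,C_j(\sigma,u^j,v^j)$, where $1\le j\le l$, and an update circuit $f$. Its run is defined by
$$\sigma_{r+1}=f(\sigma_r,Q_1(\sigma_r),\dots,Q_l(\sigma_r)).$$

**Lemma 5.1.** *Take a round machine, terms $\psi_1,\dots,\psi_m$ over $V$, and a circuit $g(\sigma,p)$ that outputs a word $e\in\{0,1\}^m$ and an assignment $\mu$ to $V$. In polynomial time one can construct a program with the following property. For $r\ge0$ and $p\in\{0,1,2\}$, if $g(\sigma_r,p)=(e,\mu)$ and $\mu\models\Psi_e$, then level $3r+p+1$ displays $\Psi_e$.*

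*Proof.* By complementing state bits, assume that $\sigma_0$ is all zeros. All atoms introduced below are outside $V$. We store the state and a two-bit phase $p$ in latches $x_i$.

Add a selector whose tuple $z$ corresponds to the state, with $\alpha_i^+=x_i$ and $\alpha_i^-=\neg x_i$. Its circuit is $\bigwedge_j(a_j\supset C_j(z,u^j,v^j))$. Its tuple $u$ consists of the $a_j$ and the $u^j$, and its tuple $v$ consists of the $v^j$. The target $t_j$ has guard $a_j$. Add a latch $y_j$ with trigger $t_j$. If $l=0$, omit the selector.

The background defines the gates of two circuits whose inputs are the latches.

- The first circuit advances the phase modulo $3$. It preserves the state in phases $0$ and $1$, and applies $f$ with the answers $\neg y_j$ in phase $2$. The trigger of $x_i$ is the conjunction of $s$ and the corresponding output of this circuit.
- The second circuit computes $(e,\mu)=g(\sigma,p)$ and the bits $o_i=e_i\wedge\psi_i(\mu)$.

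The background also contains the implications $o_i\supset\psi_i$. For arbitrary latch values, it is satisfied by evaluating the gates and giving $V$ the values $\mu$. This proves (P3).

By Lemma 4.1, level $1$ has state $\sigma_0$ and phase $0$. Suppose that level $3r+1$ has state $\sigma_r$ and phase $0$. The next two levels have the same state and phases $1$ and $2$. By Lemma 4.2, $t_j$ holds at level $3r+2$ iff $Q_j(\sigma_r)$ is false. So $\neg y_j$ gives the correct answer at level $3r+3$, and level $3r+4$ has state $\sigma_{r+1}$ and phase $0$.

At a positive level $n$, the consistent set $\mathbb B\cup A_n$ fixes all latches and hence all $o_i$. The atoms of $V$ occur only in the implications $o_i\supset\psi_i$. The models of $\mathbb B\cup A_n$, restricted to $V$, are therefore exactly the models of $\{\psi_i:o_i=1\}$. This set is $\Psi_e$ when $\mu\models\Psi_e$. ∎

Let $S\subseteq\{0,1\}^h$ be non-empty, and number its members from $0$ in lexicographic order. Call a word *live* if it is a prefix of a member of $S$.

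**Lemma 5.2.** *There are an algorithm and a number $r_0=O(h^2)$, both independent of $S$, with the following properties. In each round the algorithm asks, in parallel, which words of a list are live, and then updates its state. The state size and the time per round are polynomial in $h$. For every $r\ge0$, after $r_0+r$ rounds three fixed registers hold the members of $S$ numbered $3r$, $3r+1$ and $3r+2$ modulo $|S|$.*

*Proof.* For a live word $c$, let $next(c)$ be its cyclic lexicographic successor among the live words of the same length. For non-empty $c$, let $c^-$ be $c$ without its last bit. Say that $c$ *turns* if it ends in $0$ and $c^-1$ is live. If $c$ turns, then $next(c)=c^-1$. Otherwise, $next(c)$ is the least live one-bit extension of $next(c^-)$. This recursion computes $next$ with $O(h)$ adaptive queries.

To avoid the adaptivity, we store the results of the recursive calls in advance. The *ladder* of $w\in S$ is the sequence
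$$c_h=w,\qquad c_{i-1}=next(c_i^-)\quad(i=h,\dots,1).$$
Given the ladder, each $next(c_i)$ with $i\ge1$ is determined by whether $c_i^-1$ and $c_{i-1}0$ are live.

Let $j$ be the largest index such that $c_j$ turns, or $0$ if there is none. We claim that the ladder of $next(w)$ is
$$c_i'=next(c_i)\quad(i\ge j),\qquad c_i'=c_i\quad(i<j).$$
This holds for $i=h$. If it holds for some $i>j$, then $c_i$ does not turn, so $(c_i')^-=c_{i-1}$ and $c_{i-1}'=next(c_{i-1})$. If $j\ge1$, then $(c_j')^-=c_j^-$, so the entries below $j$ are unchanged. This proves the claim.

Let $P$ be the set of all prefixes of entries of the ladder. The queries used in one update, and all prefixes of the new entries, extend members of $P$ by at most one bit. Three successive updates therefore only query extensions of members of $P$ by at most three bits. There are $O(h^2)$ such words, and they can all be queried in one round. From the ladder of member $3r+2$, one round thus produces the next three members and the ladder of the last of them.

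Initially, compute the members numbered $0,1,2$ modulo $|S|$ and the ladder of the last, using one query per round. This takes $O(h^2)$ queries. A counter pads this phase to exactly $r_0$ rounds. ∎

**Theorem 5.1.** *Let a presentation have codes $e^0<\dots<e^{k-1}$, where $k\ge1$. In polynomial time one can construct a program and a polynomially bounded number $n_0$ such that, under every free valuation, level $n_0+j$ displays $\Psi_{e^{j\bmod k}}$ for all $j\ge0$. There also exists a program of polynomial size for which this holds with $n_0=1$.*

*Proof.* Let $S$ consist of the words $e\mu$ such that $e$ is a code and $\mu$ is the lexicographically least model of $\Psi_e$. The map $e\mu\mapsto e$ is an order-preserving bijection from $S$ to the codes.

Liveness for $S$ has an $\exists\forall$ description that is constructible in polynomial time. Guess a completion $e\mu$ and a witness $u$, check that $\mu\models\Psi_e$, and universally check all $v$ and all assignments smaller than $\mu$. The algorithm of Lemma 5.2 is therefore a round machine of polynomial size.

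Apply Lemma 5.1, with $g(\sigma,p)$ returning the $p$-th register, and put $n_0=3r_0+1$. For the last assertion, use $\sigma_{r_0}$ as the initial state. ∎

**Corollary 5.1.** *Each of the following families, if non-empty, is listed by a program as in Theorem 5.1, with each member occurring once per period:*

1. *the $D$-complete belief spaces, for finite $D$, of a propositional argument system consisting of finitely many given facts and rules, all tautologies as facts, and all classically valid inferences as monotonic rules;*
2. *the consistent extensions of a finite propositional default theory;*
3. *the consistent stable expansions of a finite propositional autoepistemic theory, read on non-modal formulas;*
4. *the minimal models of a finite propositional circumscription, and the stable models of a finite ground logic program.*

*Proof.* It suffices to give each member a unique code, recognizable in $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. Such a test converts to an $\exists\forall$ circuit in polynomial time.

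For (1), let the $\psi_i$ be the given facts and the heads of the given rules. Each $Cl(S)$ is the classical closure of the $\psi_i$ it contains, and its code records these. It is conflict-free iff it is consistent. To recognize a code, guess $S$ and compute a finite base for $Cl(S)$ by forward chaining with a SAT oracle. Then check consistency, completeness and the code.

For (2), let the $\psi_i$ be the facts and the consequents of the defaults. By definition [12], $E$ is an extension iff it is the least classically closed set that contains the facts and is closed under the defaults whose justifications are each consistent with $E$. So an extension is the closure of the $\psi_i$ it contains. Its code records these, and it is checked by forward chaining with a SAT oracle.

For (3), we use Niemelä's characterization [11]. Regard the subformulas $L\phi$ of the premises $\Theta$ as atoms. A *full set* $\Lambda$ contains exactly one of $L\phi$ and $\neg L\phi$ for each such subformula, and contains $L\phi$ iff $\Theta\cup\Lambda\models\phi$. Full sets correspond bijectively to stable expansions, and the non-modal members of an expansion are the non-modal consequences of $\Theta\cup\Lambda$. Code the sets $\Theta\cup\Lambda$. Fullness and consistency are checked with a SAT oracle.

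For (4), let the $\psi_i$ be the literals, and code a model by the literals true in it. Minimality and stability can be checked in coNP. ∎

We finish by determining what any translation into finite regular theories can achieve, with nested grading and arbitrary grades allowed. Theories are now measured in bits, with grades written in binary. The *trace* of a level on atoms $a_1,\dots,a_m$ is the word recording which of them hold there. A theory *represents* the set of traces of its positive levels.

**Theorem 5.2.** *Consider finite regular theories under free valuations.*

1. *Deciding whether a plain term holds at level $n$ is $\Delta_3^p$-complete when $n$ is given in unary, and PSPACE-complete when $n$ is given in binary.*
2. *Let $L\subseteq\{0,1\}^*$ contain a word of every positive length. The sets $L\cap\{0,1\}^m$ are represented by theories of size polynomial in $m$ iff $L\in\mathrm{PSPACE/poly}$.*

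*Programs suffice for the hardness results and for the representations.*

*Proof.* We first show that $A_{n+1}$ is computable from $A_n$ in polynomial time with a $\Sigma_2^p$ oracle. SAT queries identify equal letters, from the innermost subterms outwards. Further SAT queries determine which contents and grading subterms lie in $E^1(\mathcal F^n)$. Fused grades are maximum path weights in the acyclic graph of these terms. The criterion of Lemma 2.1(3) is a $\Sigma_2^p$ question. Finally, the supported survivors are obtained by a least fixed point iteration over the contents, using SAT queries. Repeating this step $n$ times gives both upper bounds in part 1.

For hardness, a polynomial-time computation with a $\Sigma_2^p$ oracle is simulated by a round machine in polynomially many rounds. A polynomial-space computation is simulated by a round machine without questions in exponentially many rounds. Let halting states stay fixed. Apply Lemma 5.1 with $\psi_1=a_1$, with $e_1$ indicating acceptance, and with $\mu(a_1)=1$. Then ask whether $a_1$ holds at level $3r+1$, where $r$ bounds the number of rounds.

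For part 2, a theory with $c$ contents has at most $2^c$ possible sets $A_n$, and each determines the next. All its traces therefore occur among levels $1,\dots,2^c$. With the theory as advice, these can be searched in polynomial space.

Conversely, let $L\in\mathrm{PSPACE/poly}$. Build a round machine whose initial state contains the advice for length $m$ and, in an output register, one member of $L\cap\{0,1\}^m$. The machine tests all words of length $m$ in turn, and copies each accepted word to the register in a single round. Apply Lemma 5.1 with $\psi_i=a_i$, with $e$ the register, and with $\mu$ making every $a_i$ true. ∎

**Corollary 5.2.**

1. *Unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, the families represented by finite programs cannot all be obtained from polynomially larger pairs $(R,D)$ by restricting the $D$-complete belief spaces to designated formulas.*
2. *Unless $\Sigma_3^p=\Delta_3^p$, the polynomial-time assertion of Theorem 5.1 fails when $\exists\forall$ is replaced by $\forall\exists$, even if the translation may output any finite regular theory.*

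*Proof.* For (1), apply Theorem 5.2(2) to a PSPACE-complete language containing every word $0^m$. If the pairs $(R,D)$ existed, their circuits $\mathit{Ver}$ would give nondeterministic circuits of polynomial size for this language.

For (2), suppose that such a translation exists. Given a formula $\exists e\forall u\exists v\,C$, run the translation with $\psi_i=a_i$, and reject if it violates its bounds or outputs no regular theory. Compute the trace $e$ of level $n_0$ by Theorem 5.2(1), and test $\forall u\exists v\,C(e,u,v)$ with one more oracle query. The test succeeds iff the given formula is true. This puts a $\Sigma_3^p$-complete problem in $\Delta_3^p$. ∎

## 6 Conclusion

Under free valuations, $Log_A\mathbf G$ captures finite argument systems exactly, including their completeness requirements. Three grades, no nesting and near-linear size suffice, and each complete belief space occupies one level per period. The consistent outcomes of the standard finite propositional formalisms admit similar listings of polynomial size in their own vocabulary. No translation of polynomial size back into argument systems exists unless $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.

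These results concern ground theories and the fusion operators $sum$ and $max$. We leave open whether the logarithmic factor in Theorem 4.2 is necessary, and whether the initial levels in Theorem 5.1 can be removed by a polynomial-time translation.
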